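# Minimax rates for model structure discovering with polynomial covariates and rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a regression function which is polynomial in a few covariates, with coefficients that are unknown $\beta$-Hölder functions of $k$ further covariates. The design is uniform, the dimensions are fixed, and the errors are i.i.d., independent of the design, with bounded fourth moment. We find the minimax rate for testing that any given set of nonconstant monomials is absent. For $k\le 4\beta$ it is the classical rate $n^{-2\beta/(4\beta+k)}$. For $k>4\beta$ its exponent is determined by a finite gambling problem, with the following consequences: (a) a covariate of degree $p$ is detected strictly faster than the classical rate, with an explicit exponent which involves the parity of $p$ and the number of its binary digits; (b) its nonlinearity is as hard to detect as the relevance of a covariate of degree $p-1$; (c) an interaction of any fixed order can be detected faster than the classical rate if and only if at most one of its covariates is allowed to be nonlinear. The rates in (a) and (b) are also attained, up to a power of $\log d$, when the relevant covariates must be found among $d$ candidates.

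**Keywords:** Variable selection, model structure, minimax testing, varying coefficients.

**AMS classifications:** 62G10, 62G08, 62C20.

## 1. Introduction

Let the data follow the regression model

$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

with covariates uniform on the unit cube and i.i.d. errors independent of them. The GRID procedure of Giordano, Lahiri & Parrella (Working Paper 3.231; see also their 2020 article) summarizes $m$ by a plot showing which covariates are relevant, which are nonlinear, and which are mixed with one another. A covariate is called *linear* there if $m$ is affine in it, even when its slope depends nonparametrically on the other covariates. For GRID, as for the RODEO of Lafferty & Wasserman (2008), these covariates need special treatment, because a derivative with respect to the bandwidth does not see them.

This suggests a question about the plot itself. *How large must an effect be for any procedure to detect it, and how does this depend on whether the covariates involved are linear?*

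We answer it when the tested covariates enter polynomially and the coefficients are $\beta$-Hölder functions of $k$ other covariates. Put

$$e_*=\frac{2\beta}{4\beta+k},\qquad \mu=\frac{k}{2k+4\beta}.$$

If $k\le4\beta$, all entries of the plot have the minimax rate $n^{-e_*}$. If $k>4\beta$, they have the different rates of Table 1, where

$$e(p)=e_*+\Big(\frac14-e_*\Big)\omega_p,\qquad 
\omega_p=\mu^{s}\left(1-\frac{(1-\mu)(p-2^s)}{\lceil p/2\rceil-\mu\,\mathbf 1\{p\text{ odd}\}}\right),\qquad s=\lfloor\log_2p\rfloor. \tag{2}$$

| Entry of the plot | Bounds on the degrees | Minimax rate |
|---|---|---|
| Relevance | $1$ | $n^{-1/4}$ |
| Relevance | $p$ | $n^{-e(p)}$ |
| Nonlinearity | $p\ge2$ | $n^{-e(p-1)}$ |
| Mixed effect of any fixed order | $p,1,\dots,1$ | $n^{-e(p)}$ |
| Mixed effect of any fixed order | at least two bounds $\ge2$ | $n^{-e_*}$ |

*Table 1: Detection rates for $k>4\beta$, under assumptions (A1)–(A4) of Section 2.*

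For example, when $k=8\beta$ the classical exponent is $1/6$, while degrees $1,\dots,5$ give

$$\tfrac14,\quad \tfrac15,\quad \tfrac3{16},\quad \tfrac9{50},\quad \tfrac{23}{130}.$$

So the linear covariates are the easiest to detect, and their exponent does not deteriorate as $k$ grows.

Two lines of earlier work are close to ours. The first is minimax testing in regression. The classical rate appears in Fan, Zhang & Zhang (2001) for varying coefficient models, in Ingster & Sapatinas (2009) for goodness of fit, and in Comminges & Dalalyan (2013) and Lundborg *et al.* (2024) for the significance of a covariate. The upper bounds in the last two papers require a smoothness larger than a quarter of the dimension. Below that threshold, the rate $n^{-1/4}$ is known for signal detection with known variance (Baraud, 2002), where the null hypothesis contains no unknown function.

The second line uses the squared response. Beran & Hall (1992) recover the moments of random coefficients from conditional moments of $Y$. Andoni *et al.* (2014) learn sparse polynomials from correlations with $Y^2$, and Fan *et al.* (2016) screen for interactions in a similar way. The upper bound $n^{-1/4}$ for a linear covariate is an easy consequence of this idea, and we do not claim it as new. To our knowledge, the intermediate exponents in (2), the general rule behind them and the dichotomy for mixed effects are new. Our upper bound combines squared responses with pairs of observations at several resolutions.

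Section 2 states the assumptions. Section 3 explains the main idea and gives the rates. Section 4 constructs the test, and Section 5 turns it into a selection algorithm. The appendix contains the proofs.

## 2. Basics of the testing problem

Write $X_t=(Z_t,U_t)$, where $Z_t\in[0,1]^D$ collects the covariates under test and $U_t\in[0,1]^k$ the others. The integers $D,k\ge1$ are fixed. We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2([0,1]^k)$, and by $|\cdot|$ the Euclidean norm. For a multi-index $l$, let $z^l=z_1^{l_1}\cdots z_D^{l_D}$. Our assumptions are as follows.

**A1)** The $X_t$ are i.i.d. and uniform on the unit cube.

**A2)** The $\varepsilon_t$ are i.i.d. and independent of the covariates, with $E\varepsilon_t=0$ and $E\varepsilon_t^4\le M$. Their law, including the variance, is otherwise unknown.

**A3)** For a known finite set $\Lambda\subset\{0,1,2,\dots\}^D$,
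$$m(z,u)=\sum_{l\in\Lambda}c_l(u)z^l .$$

**A4)** Every $c_l$ lies in the Hölder ball $\mathcal H(\beta,L)$, with $\beta,L>0$. That is, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Partition $\Lambda$ into a set $\Lambda_0$ containing $0$ and a nonempty set $\Lambda_1$ of tested indices. We test

$$H_0:\Delta(m)=0\quad\text{against}\quad H_1:\Delta(m)\ge\rho,\qquad \Delta(m)^2=\sum_{l\in\Lambda_1}\|c_l\|^2 .$$

Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities under (A1)–(A4). We call $\rho_n$ the *minimax rate* if for every $\alpha\in(0,1)$ there are $c,C>0$ such that

$$\limsup_n\mathcal R_n(C\rho_n)\le\alpha,\qquad \liminf_n\mathcal R_n(c\rho_n)\ge1-\alpha .$$

Throughout, $C$ denotes a constant which may change from line to line and depends neither on $n$, nor on $m$, nor on the error law.

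**Remark 2.1:** Since monomials are linearly independent, $\Delta(m)$ is comparable to the $L^2$ distance of $m$ from the functions $\sum_{l\in\Lambda_0}b_l(u)z^l$ with $b_l\in L^2$. For the relevance of one covariate, $\Delta(m)^2$ is thus comparable to $E\,\mathrm{Var}\{m(X)\mid U\}$.

**Remark 2.2:** Assumptions (A1) and (A2) are those of GRID, with a fourth moment added. We use both the independence of $Z$ and $U$ and the constant error variance, and we make no claim without them.

## 3. The main idea and the minimax rate

The function $E(Y^2\mid Z=z)$ is a polynomial. Its coefficients can be estimated with error $n^{-1/2}$ for any fixed $k$. For $l\in\Lambda_1$, the coefficient of $z^{2l}$ is

$$\|c_l\|^2+2\sum_{\{i,i'\}}\langle c_i,c_{i'}\rangle . \tag{3}$$

The sum runs over the *splits* of $l$, that is, the unordered pairs of distinct $i,i'\in\Lambda$ with $i+i'=2l$. A split is *inner* if both indices are in $\Lambda_1$, and *outer* otherwise. We write $\mathcal I_l$ and $\mathcal O_l$ for the sets of inner and outer splits.

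A linear covariate has no split, so (3) detects it at the rate $n^{-1/4}$. For a quadratic covariate, the same argument detects $c_2$ unless $\|c_2\|\lesssim n^{-1/4}$. But a much larger $c_1$ can be hidden by the term $2\langle c_0,c_2\rangle$.

Pairs of observations estimate this term. With $N\ge n$ cells in the space of $U$, the standard deviation is $\sqrt N/n$ and the bias is at most of order $N^{-\beta/k}\|c_2\|$. The bias is small because $c_2$ is already known to be small. Balancing the two errors suggests the exponent $(k+8\beta)/(8k+16\beta)$, which equals $e(2)$.

For higher degrees this argument must be iterated, with a resolution chosen for each monomial. The iteration leads to the equations

$$w_i=0\ \ (i\in\Lambda_0),\qquad 
w_l=\min\Big\{1,\ \min_{\mathcal I_l}\frac{w_i+w_{i'}}2,\ \min_{\mathcal O_l}\mu\,(w_i+w_{i'})\Big\}\ \ (l\in\Lambda_1), \tag{4}$$

where an empty minimum is $+\infty$.

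**Proposition 1.** *The system (4) has exactly one solution in $[0,1]^\Lambda$.*

**Theorem 1.** *Under model (1) and assumptions (A1)–(A4), the minimax rate is $n^{-e}$, where*

$$e=\begin{cases}e_*&\text{if }k\le4\beta,\\[2pt] e_*+\big(\tfrac14-e_*\big)\displaystyle\min_{l\in\Lambda_1}w_l&\text{if }k>4\beta.\end{cases} \tag{5}$$

*The lower bound remains valid when the errors are $N(0,\sigma^2)$ with a known $\sigma>0$, $3\sigma^4\le M$.*

**Remark 3.1:** The system (4) describes a gambler at position $l$. He may stop and pay $1$, or choose a split and move to one of its two indices by tossing a fair coin. He pays nothing if he enters $\Lambda_0$. Each outer bet multiplies his final payment by $2\mu<1$. Then $w_l$ is his least expected payment. The least favorable regression functions are built from the expected numbers of visits under his optimal strategy.

### 3.1 Identifying the relevant and the nonlinear covariates

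For a single covariate, (4) can be solved in closed form. In the next theorem, $q=0$ corresponds to relevance and $q=1$ to nonlinearity.

**Theorem 2.** *Assume (A1)–(A4) with $k>4\beta$ and $D=1$. Let $\Lambda=\{0,\dots,p\}$ and $\Lambda_0=\{0,\dots,q\}$, where $0\le q<p$. Then the minimax rate is $n^{-e(p-q)}$, with $e(\cdot)$ given by (2).*

**Remark 3.2:** The first weights are

$$\omega_1=1,\quad\omega_2=\mu,\quad\omega_3=\frac{\mu}{2-\mu},\quad\omega_4=\mu^2,\quad\omega_5=\frac{2\mu^2}{3-\mu}.$$

Since $p-2^s\le\lceil p/2\rceil-1$, we always have $\mu^{s+1}<\omega_p\le\mu^s$. Hence $e(p)>e_*$ for every $p$, and the gain is of order $p^{-\log_2(2+4\beta/k)}$. As $k/\beta\to\infty$, we have $e_*\to0$ but $e(p)\to1/(4p)$. The binary digits enter because the gambler doubles his capital as long as he can, and only afterwards bets one unit at a time.

### 3.2 Identifying the mixed effects

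A $D$-way mixed effect is absent when $\partial^Dm/\partial z_1\cdots\partial z_D\equiv0$.

**Theorem 3.** *Assume (A1)–(A4) with $k>4\beta$ and $D\ge2$. Let $\Lambda=\prod_{j=1}^D\{0,\dots,p_j\}$ with $p_1\ge\dots\ge p_D\ge1$, and let $\Lambda_1$ consist of the indices with all coordinates positive. The minimax rate is $n^{-e(p_1)}$ if $p_2=1$, and $n^{-e_*}$ if $p_2\ge2$.*

**Remark 3.3:** The order $D$ does not affect the exponent, but a second nonlinear covariate removes the whole gain. The reason is the identity $(z_1^2+z_2^2)^2=(z_1^2-z_2^2)^2+(2z_1z_2)^2$. It allows a model with a mixed effect to reproduce exactly the second moments of a model without one.

## 4. Inference by squared responses and pairs

For $l\in\Lambda$, let $\phi_l$ be the polynomial in the span of $\{z^i:i\in\Lambda\}$ such that

$$E\{\phi_l(Z)Z^i\}=\mathbf 1\{i=l\},\qquad i\in\Lambda.$$

For $l\in\Lambda_1$, let $\psi_l$ be the polynomial in the span of $\{z^i:i\in\Lambda+\Lambda\}$ such that

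$$E\{\psi_l(Z)Z^i\}=\mathbf 1\{i=2l\},\qquad i\in\Lambda+\Lambda.$$

In particular $E\psi_l(Z)=0$, so the error variance never has to be estimated.

For $N\ge1$, divide $[0,1]^k$ into $\lceil N^{1/k}\rceil^k$ equal cubes. Let $\Pi_N$ be the orthogonal projection onto the functions which are polynomials of degree less than $\beta$ on each cube, and let $\Pi_N(u,u')$ be its kernel. Counting dimensions and using Taylor's formula, we have

$$\iint\Pi_N(u,u')^2\,du\,du'\le CN,\qquad \|c-\Pi_Nc\|\le CN^{-\beta/k}\quad\text{for }c\in\mathcal H(\beta,L). \tag{6}$$

Define

$$S_l=\frac1n\sum_{t}Y_t^2\psi_l(Z_t),\qquad 
T_{ii'}(N)=\frac1{n(n-1)}\sum_{t\ne t'}Y_t\phi_i(Z_t)\,Y_{t'}\phi_{i'}(Z_{t'})\,\Pi_N(U_t,U_{t'}).$$

The second statistic is the usual projection estimator of a quadratic functional (Laurent, 1996).

If $k>4\beta$, set for $l\in\Lambda_1$

$$\tau_l=n^{-e_*-(1/4-e_*)w_l},\qquad N_l=n^2\tau_l^4,\qquad V_l=S_l-2\sum_{\mathcal O_l}T_{ii'}(N_l). \tag{7}$$

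The test rejects $H_0$ when $V_l>K\tau_l^2$ for some $l\in\Lambda_1$. Note that $n\le N_l\le n^2$, so there are at least as many cells as observations.

If $k\le4\beta$, we use the standard test. With $\tau_*=n^{-e_*}$ and $N_*=n^2\tau_*^4$, it rejects when $\sum_{l\in\Lambda_1}T_{ll}(N_*)>K\tau_*^2$.

**Proposition 2.** *Assume (A1)–(A4), and let $\alpha\in(0,1)$. For every sufficiently large constant $K$ there is $C$ such that, for all $n\ge2$, the test rejects with probability at most $\alpha$ under $H_0$, and with probability at least $1-\alpha$ when $\Delta(m)\ge Cn^{-e}$.*

**Remark 4.1:** The test requires $\beta$ and upper bounds for $L$ and $M$. We do not study adaptation to $\beta$ or sharp constants.

## 5. The selection procedure

Now let $X_t$ have $d\ge k+1$ coordinates, where $d$ may grow with $n$. For $q=0,1$, let $\mathcal V_q$ be the set of those $j$ for which $m$ is not a polynomial of degree at most $q$ in $x_j$. Thus $\mathcal V_0$ contains the relevant covariates and $\mathcal V_1$ the nonlinear ones.

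We say that $j$ is *of type $p$* if $m$ depends only on $x_j$ and on $k$ other coordinates, and satisfies (A3)–(A4) with $z=x_j$ and $\Lambda=\{0,\dots,p\}$. In that case put $\Delta_{j,q}^2=\sum_{l>q}\|c_l\|^2$.

Fix $\bar p\ge2$ and $\alpha\in(0,1)$. The algorithm has the following steps.

**O.** Form $B=\lceil8\log(2\bar p\,d^{k+1}/\alpha)\rceil$ disjoint groups of $\lfloor n/B\rfloor$ observations.

**I. First stage** (*relevance*, $q=0$). For every $j$, every set $W$ of $k$ other covariates and every $p$ with $q<p\le\bar p$:

- apply the test (7) for degree $q$ against degree $p$ to each group, with $z=x_j$ and $u=x_W$;
- put $j$ in $\hat{\mathcal V}_q$ if more than half of the groups reject.

**II. Second stage** (*nonlinearity*). Repeat step I with $q=1$.

**Proposition 3.** *Assume (A1), (A2), $\sup|m|\le L'$, $k>4\beta$ and $n\ge2B$. There are constants $K$ and $C$, depending only on $k,\beta,\bar p,L,L',M$, such that with probability at least $1-\alpha$ the following hold for $q=0,1$:*

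*(i) $\hat{\mathcal V}_q\subseteq\mathcal V_q$;*

*(ii) $\hat{\mathcal V}_q$ contains every $j$ of type $p$, $q<p\le\bar p$, for which $\Delta_{j,q}\ge C\{\log(d/\alpha)/n\}^{e(p-q)}$.*

**Remark 5.1:** A selection rule provides a test for each fixed $j$. Hence, by Theorem 2, the exponents of $n$ in (ii) cannot be improved. We do not claim that the power of $\log d$ is optimal. The search over $W$ is expensive, but it is unnecessary when $p=q+1$, because the test then uses only $Y$ and the $j$-th covariate.

## A. Proofs

We use repeatedly that every split $\{i,i'\}$ of $l$ satisfies

$$|i|^2+|i'|^2=2|l|^2+2|i-l|^2\ge2|l|^2+2. \tag{8}$$

**Proof of Proposition 1:** The right side of (4) is continuous and monotone in $w$. Iterating it from $w=\mathbf 1_{\Lambda_1}$ gives a nonincreasing, nonnegative sequence, whose limit is a solution.

Suppose that $w$ and $w'$ are solutions with $\eta=\max(w-w')>0$. Among the maximizers choose $l$ with the largest norm. Then $l\in\Lambda_1$ and $w'_l<1$. So $w'_l=\theta(w'_i+w'_{i'})$ for some split, with the corresponding weight $\theta\in\{1/2,\mu\}$. It follows that

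$$\eta\le\theta\{(w_i-w_i')+(w_{i'}-w'_{i'})\}.$$

As $\theta\le1/2$, both $i$ and $i'$ are maximizers. This contradicts (8). □

For $k>4\beta$ and $l\in\Lambda_1$, put $a_l=N_l^{-\beta/k}$. Define $\tau_{i|l}=a_l$ if $i\in\Lambda_0$, and $\tau_{i|l}=\tau_i$ if $i\in\Lambda_1$.

**Lemma 1.** *Let $k>4\beta$. Then $a_l\ge\tau_l$, and every split of $l$ satisfies $\tau_{i|l}\tau_{i'|l}\le\tau_l^2$. Equality holds if the split attains the minimum in (4).*

**Proof:** Let $\gamma=1/4-e_*>0$. Since $(2-4e_*)\beta/k=e_*$, we have

$$a_l=n^{-e_*+4\beta\gamma w_l/k}\ge n^{-e_*}\ge\tau_l.$$

For an inner split, $\tau_i\tau_{i'}/\tau_l^2=n^{\gamma(2w_l-w_i-w_{i'})}$. If $i\in\Lambda_0$ and $i'\in\Lambda_1$, then $a_l\tau_{i'}/\tau_l^2=n^{\gamma(w_l/\mu-w_{i'})}$, because $1/\mu=2+4\beta/k$. If both indices are in $\Lambda_0$, then $w_l=0$ and $a_l=\tau_l$. In each case the claims follow from (4). □

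**Proof of Proposition 2:** The mean of $S_l$ is (3), and $\mathrm{Var}(S_l)\le C/n$ by (A2). Moreover $E\{Y\phi_i(Z)\mid U\}=c_i(U)$, so

$$ET_{ii'}(N)=\langle\Pi_Nc_i,\Pi_Nc_{i'}\rangle.$$

The first projection of the symmetrized kernel of $T_{ii'}(N)$ is

$$\tfrac12Y\{\phi_i(Z)\,\Pi_Nc_{i'}(U)+\phi_{i'}(Z)\,\Pi_Nc_i(U)\}.$$

Since $E(Y^2\mid X)\le C$, Hoeffding's variance formula and (6) give

$$\mathrm{Var}\,T_{ii'}(N)\le C\left\{\frac{\|\Pi_Nc_i\|^2+\|\Pi_Nc_{i'}\|^2}{n}+\frac N{n^2}\right\}. \tag{9}$$

*Case $k\le4\beta$.* The statistic has mean $\theta=\sum_{\Lambda_1}\|\Pi_{N_*}c_l\|^2$. This is zero under $H_0$, and it is always at least $\Delta(m)^2-C\tau_*^2$, because $N_*^{-\beta/k}=\tau_*$. By (9) and $\tau_*^2\ge1/n$, the variance is at most $C(\theta\tau_*^2+\tau_*^4)$. For $K\ge1$, Chebyshev's inequality bounds the error probability by $C/K$, both when $\theta=0$ and when $\theta\ge2K\tau_*^2$. This proves the claim.

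*Case $k>4\beta$.* We have $\mathrm{Var}(V_l)\le C(1/n+N_l/n^2)\le C\tau_l^4$ and

$$EV_l=\|c_l\|^2+2\sum_{\mathcal I_l}\langle c_i,c_{i'}\rangle+2\sum_{\mathcal O_l}\langle c_i-\Pi_{N_l}c_i,\ c_{i'}-\Pi_{N_l}c_{i'}\rangle. \tag{10}$$

Let $\mathcal E$ be the event that $|V_l-EV_l|\le K\tau_l^2/2$ for all $l\in\Lambda_1$. Its probability is at least $1-C/K^2$.

Under $H_0$, only splits contained in $\Lambda_0$ contribute to (10). By (6) and Lemma 1, each contributes at most $Ca_l^2=C\tau_l^2$. So, for large $K$, the test does not reject on $\mathcal E$.

Now let $m$ be arbitrary, and suppose that the test does not reject at some point of $\mathcal E$. Then $EV_l\le3K\tau_l^2/2$ for all $l\in\Lambda_1$. Put $y_l=\|c_l\|/\tau_l$ on $\Lambda_1$ and $y_i=1$ on $\Lambda_0$. In the inner products of (10), the factor with index $i$ has norm at most $C\tau_{i|l}\,y_i$. Therefore Lemma 1 gives a constant $C_1\ge1$ such that

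$$y_l^2\le C_1+C_1\sum_{\mathcal I_l\cup\mathcal O_l}y_iy_{i'},\qquad l\in\Lambda_1. \tag{11}$$

Let $A^2=2C_1\,\#\Lambda$, and choose $l\in\Lambda$ maximizing $y_lA^{|l|^2}$. If $l\in\Lambda_0$, then $y_l=1$. Otherwise, (8) shows that $y_iy_{i'}\le y_l^2/A^2$ for every split of $l$, and (11) gives $y_l^2\le2C_1$. In both cases, every $y_i$ is at most $\sqrt{2C_1}\,A^{|l|^2}\le C$. Hence $\Delta(m)\le C\max_{\Lambda_1}\tau_i=Cn^{-e}$.

Thus, when $\Delta(m)$ exceeds this bound, the test rejects on $\mathcal E$. □

The next lemma reduces the lower bound to an identity between sums of squares. Two of its devices come from variance estimation: bounded variables matching Gaussian moments (Wang *et al.*, 2008; Shen *et al.*, 2020), and bumps whose squares sum to one (see Aronow & Lopatto, 2026).

**Lemma 2.** *Let the errors be $N(0,\sigma^2)$. For $j$ in a fixed finite set, let $N(j)\in[\min(n,N_*),n^2]$. Let $f_j$ and $g_j$ be polynomials with exponents in $\Lambda$ and $\Lambda_0$, respectively. These objects may depend on $n$. Suppose that, for a constant $C_0$, a sequence $\tau=\tau(n)>0$ and all $z,z'\in[0,1]^D$:*

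*(i) the coefficients of $f_j$ and $g_j$ have modulus at most $C_0N(j)^{-\beta/k}$;*

*(ii) $\big|\sum_j\{f_j(z)^2-g_j(z)^2\}\big|\le C_0n^{-1/2}$;*

*(iii) $|f_j(z)f_j(z')-g_j(z)g_j(z')|\le C_0\sqrt{N(j)}/n$;*

*(iv) in some $f_j$, a monomial with exponent in $\Lambda_1$ has a coefficient of modulus at least $\tau$.*

*Then for every $\alpha\in(0,1)$ there is $c>0$ such that $\liminf_n\mathcal R_n(c\tau)\ge1-\alpha$.*

**Proof:** *The priors.* Let $\eta=\min\{2\beta/k,\ k/(4\beta+k)\}$, and fix an even integer $r>2/\eta$. Let $\pi$ be the $r$-point Gauss quadrature law for $N(0,1)$. It is symmetric and has the first $2r-1$ Gaussian moments. Since $r$ is even, its atoms have modulus at least some $b_0>0$.

Fix a smooth $\chi\ge0$ supported in $[-3/4,3/4]$, with $\sum_{\nu\in\mathbb Z}\chi(y-\nu)^2=1$. Necessarily $\chi=1$ on $[-1/4,1/4]$. For each $j$, put $J=\lceil N(j)^{1/k}\rceil$ and

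$$\Xi_j(u)=\sum_{\nu\in\{0,\dots,J\}^k}\xi_{j\nu}\chi_{j\nu}(u),\qquad \chi_{j\nu}(u)=\prod_{h=1}^k\chi(Ju_h-\nu_h),$$

where all the $\xi_{j\nu}$ are independent with law $\pi$. At most $2^k$ terms are nonzero at any point, and $\Xi_j\in\mathcal H(\beta,CN(j)^{\beta/k})$. The covariance function $\Gamma_j$ of $\Xi_j$ satisfies $|\Gamma_j|\le1$ and vanishes when $\|u-u'\|_\infty\ge3/(2J)$. Thus

$$\Gamma_j(u,u)=1,\qquad E\,\Gamma_j(U_1,U_2)^2\le3^k/N(j). \tag{12}$$

Define

$$m_0=\delta\sum_jg_j(z)\Xi_j(u),\qquad m_1=\delta\sum_jf_j(z)\Xi_j(u).$$

By (i), both satisfy (A3)–(A4) for all sufficiently small constants $\delta\in(0,1]$. Also, $m_0$ satisfies $H_0$.

*Separation.* Take $j$ and $l\in\Lambda_1$ as in (iv). The coefficient of $z^l$ in $m_1$ is $\delta\tau'(\Xi_j+F)$, where $|\tau'|\ge\tau$ and $F$ is independent of $\Xi_j$. For $\nu\in\{1,\dots,J-1\}^k$, the cubes $\{\|Ju-\nu\|_\infty\le1/4\}$ are disjoint and have volume $(2J)^{-k}$. On the cube with index $\nu$ we have $\Xi_j=\xi_{j\nu}$. If $\bar F_\nu$ is the average of $F$ on that cube, Jensen's inequality gives

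$$\Delta(m_1)^2\ge\delta^2\tau^2(2J)^{-k}\sum_\nu(\xi_{j\nu}+\bar F_\nu)^2 .$$

Given $F$, the terms are independent. By the symmetry of $\pi$, each is at least $b_0^2$ with probability at least $1/2$. Since $J\to\infty$, there is $c_1>0$ such that $P\{\Delta(m_1)\ge c_1\delta\tau\}\to1$.

*Gaussian replacement.* Under either prior, replace the $\xi_{j\nu}$ one at a time by independent standard normal variables. Condition on the design and on the other coefficients. The response vector is then $y_0+\xi_{j\nu}v+\varepsilon$, where $y_0$ is fixed and

$$|v|^2\le CN(j)^{-2\beta/k}\,n_{j\nu}.$$

Here $n_{j\nu}$ is the number of $U_t$ in the support of $\chi_{j\nu}$.

Only the component of the response along $v$ is affected by the replacement. For the standard normal density $\varphi$, the Taylor polynomial of $\varphi(\cdot-x)$ of degree $2r-1$ in $x$ has $L^1$ error at most $x^{2r}\|\varphi^{(2r)}\|_1/(2r)!$. Its average is the same under $\pi$ and under $N(0,1)$. So the replacement changes the conditional law by at most $C|v|^{2r}$ in total variation.

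The count $n_{j\nu}$ is binomial with mean at most $Cn/N(j)$. Hence

$$E|v|^{2r}\le C\big[N(j)^{-2\beta/k}\{1+n/N(j)\}\big]^r\le Cn^{-\eta r}.$$

For the last step, note that the bracket decreases with $N(j)$. It equals $2n^{-2\beta/k}$ at $N(j)=n$, and it is at most $2n^{-k/(4\beta+k)}$ at $N(j)=N_*$ when $N_*\le n$. There are at most $Cn^2$ coefficients, so the total change is $O(n^{2-\eta r})=o(1)$.

*Gaussian comparison.* After the replacement, and given the design, the two response vectors are centered Gaussian, with covariances $\Sigma_0,\Sigma_1\succeq\sigma^2I$. The sum of the two Kullback–Leibler divergences is

$$\tfrac12\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\big\|_F^2\le\frac{\|\Sigma_1-\Sigma_0\|_F^2}{2\sigma^4}.$$

The $(t,t')$ entry of $\Sigma_1-\Sigma_0$ is

$$\delta^2\sum_j\{f_j(Z_t)f_j(Z_{t'})-g_j(Z_t)g_j(Z_{t'})\}\,\Gamma_j(U_t,U_{t'}).$$

We apply (12), together with (ii) on the diagonal and (iii) off the diagonal, and obtain

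$$E\|\Sigma_1-\Sigma_0\|_F^2\le C\delta^4\Big\{n\cdot\frac1n+n^2\sum_j\frac{N(j)}{n^2}\cdot\frac1{N(j)}\Big\}\le C\delta^4 .$$

By Pinsker's inequality, the two original mixtures are within $C\delta^2+o(1)$ in total variation. Therefore $\mathcal R_n(c_1\delta\tau)\ge1-C\delta^2-o(1)$, and it remains to choose $\delta$ small. □

**Proof of Theorem 1:** The upper bound is Proposition 2. For the lower bound we apply Lemma 2 in three cases. Recall that $N_*^{-\beta/k}=\tau_*$ and $\sqrt{N_*}/n=\tau_*^2$.

*Case 1: $k\le4\beta$.* Take a single pair $f_1=\tau_*z^l$, $g_1=0$, with $l\in\Lambda_1$ and $N(1)=N_*$. Condition (ii) holds because $e_*\ge1/4$. The other conditions are immediate, with $\tau=\tau_*$.

*Case 2: $k>4\beta$, and some $l\in\Lambda_1$ has a split $\{i,i'\}\subseteq\Lambda_0$.* Then $w_l=0$ and $e=e_*$. Take $N(1)=N(2)=N_*$ and

$$f_1=\tau_*(z^i-z^{i'}),\qquad f_2=2\tau_*z^l,\qquad g_1=\tau_*(z^i+z^{i'}),\qquad g_2=0 .$$

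The sum in (ii) vanishes, and the other conditions hold with $\tau=\tau_*$.

*Case 3: $k>4\beta$, and no split is contained in $\Lambda_0$.* Let $l^*$ minimize $w$ on $\Lambda_1$, so that $\tau_{l^*}=n^{-e}$ is the largest of the $\tau_l$. Let $\Lambda'=\{l\in\Lambda_1:w_l<1\}$. For each $l\in\Lambda'$, fix a split $\{l^-,l^+\}$ attaining the minimum in (4), labeled so that $l^+\in\Lambda_1$.

Consider the Markov chain which starts at $l^*$, moves from $l\in\Lambda'$ to $l^-$ or $l^+$ with equal probabilities, and stops as soon as it is outside $\Lambda'$. By (8), each step increases the squared norm by at least one on average. So the expected number of steps is at most $\max_{l\in\Lambda}|l|^2$. Let $G_l$ be the expected number of visits to $l\in\Lambda'$, and let $\ell$ be the final state.

Put $v_l(z)=\tau_l^2z^{2l}$ on $\Lambda_1$ and $v_i=0$ on $\Lambda_0$. Summing the expected increments along the chain gives

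$$v_{l^*}(z)+\sum_{l\in\Lambda'}\frac{G_l}2\{v_{l^-}(z)+v_{l^+}(z)-2v_l(z)\}=E\,v_\ell(z). \tag{13}$$

Either $\ell\in\Lambda_0$, or $w_\ell=1$ and $\tau_\ell^2=n^{-1/2}$. Hence the right side of (13) lies in $[0,n^{-1/2}]$.

We now write the left side as a difference of two sums of squares. Such sums of binomial squares along midpoints are modeled on those of Reznick (1989). Take one pair

$$f_*=\tau_{l^*}z^{l^*},\qquad g_*=0,\qquad N(*)=N_{l^*},$$

and one further pair for each $l\in\Lambda'$, with

$$f_l=\sqrt{G_l/2}\,\big(\tau_{l^-|l}\,z^{l^-}-\tau_{l^+}z^{l^+}\big).$$

- If $l^-\in\Lambda_1$, take $g_l=0$ and $N(l)=N_{l^*}$.
- If $l^-\in\Lambda_0$, take $g_l=\sqrt{G_l/2}\;a_lz^{l^-}$ and $N(l)=N_l$.

By the equality in Lemma 1, $f_l^2-g_l^2$ is exactly the $l$-th summand in (13). Since $f_*^2=v_{l^*}$, condition (ii) follows.

For the pair $*$ and the pairs with $l^-\in\Lambda_1$, all coefficients are at most $C\tau_{l^*}\le Ca_{l^*}$ in modulus, and $\tau_{l^*}^2=\sqrt{N_{l^*}}/n$. This gives (i) and (iii) for these pairs.

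If $l^-\in\Lambda_0$, then $\tau_{l^+}=\tau_l^2/a_l\le\tau_l\le a_l$, which gives (i). The difference in (iii) is at most

$$C(a_l\tau_{l^+}+\tau_{l^+}^2)\le C\tau_l^2=C\sqrt{N_l}/n.$$

Finally, $f_*$ satisfies (iv) with $\tau=n^{-e}$. □

**Proof of Theorem 2:** Put $P=p-q$. By Theorem 1, it is enough to show that $\min_{\Lambda_1}w=\omega_P$. If $P=1$, the only tested index has no split, and $w_p=1=\omega_1$.

Let $P\ge2$, and put

$$b=\lfloor P/2\rfloor,\qquad \kappa=\frac{1-\mu}{P-b-\mu(P-2b)}.$$

Define $x_l=1-(P-l)\kappa$ for $b\le l\le P$. Then define $x_l=\mu x_{2l}$ for $l=b-1,\dots,1$, in this order. The choice of $\kappa$ gives $x_b=\mu x_{2b}$ as well. We have $x_{2b}=1$ if $P$ is even, and $x_{2b}=1-\kappa>0$ if $P$ is odd. So all the $x_l$ lie in $(0,1]$.

The increments $d_l=x_{l+1}-x_l$ equal $\kappa$ for $b\le l<P$, and they satisfy

$$d_l=\mu(d_{2l}+d_{2l+1}),\qquad 1\le l<b.$$

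As $2\mu<1$, downward induction gives $0<d_l\le\kappa$. In particular $d_l\le d_{l+1}$ when $l+1\ge b$. For $l+1<b$, a second downward induction gives

$$d_l=\mu(d_{2l}+d_{2l+1})\le\mu(d_{2l+2}+d_{2l+3})=d_{l+1}.$$

Thus $(x_l)$ is increasing and convex.

We check that $w_{q+l}=x_l$ solves (4). By convexity, every inner split of $q+l$ gives a value at least $x_l$. An outer split has the form $\{i,q+l'\}$ with $i\le q$ and $2l\le l'\le P$. It can exist only if $l\le b$, and it gives $\mu x_{l'}\ge\mu x_{2l}=x_l$. The value $x_l$ is attained

- by the split $\{q,q+2l\}$ if $l\le b$;
- by the split $\{q+l-1,q+l+1\}$ if $b<l<P$;
- by the constant $1$ if $l=P$.

By Proposition 1, $\min_{\Lambda_1}w=x_1$. With $s=\lfloor\log_2P\rfloor$ we have $2^{s-1}\le b<2^s$, and therefore

$$x_1=\mu^sx_{2^s}=\mu^s\{1-(P-2^s)\kappa\}=\omega_P. \qquad\square$$

**Proof of Theorem 3:** If $p_2\ge2$, the index $(1,\dots,1)$ has the split formed by $(2,0,1,\dots,1)$ and $(0,2,1,\dots,1)$. This split is contained in $\Lambda_0$, so $\min_{\Lambda_1}w=0$.

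If $p_2=1$, the tested indices are $(l,1,\dots,1)$ with $1\le l\le p_1$. The last $D-1$ coordinates take only the values $0$ and $1$. Hence both members of any split of a tested index have these coordinates equal to $1$. So (4) is the system of Theorem 2 with $p=p_1$ and $q=0$. In both cases Theorem 1 gives the rate. □

**Proof of Proposition 3:** Let $j\notin\mathcal V_q$, and take any $W$ and any $p>q$. Then $E\{Y\phi_i(Z)\mid U\}=0$ for $i>q$, and $E(Y^2\mid Z)$ is a polynomial of degree at most $2q$. Every split of an index $l>q$ contains an index larger than $q$. Hence $EV_l=0$ for all tested $l$.

The variance bounds in the proof of Proposition 2 use only (A1), (A2) and the boundedness of $m$, once $c_i$ is read as $E\{Y\phi_i(Z)\mid U\}$. So, for large $K$, each group rejects with probability at most $1/4$.

If instead $j$ is as in (ii), take the true $W$ and $p$. By Proposition 2 with sample size $\lfloor n/B\rfloor$, and since $B\le C\log(d/\alpha)$, each group rejects with probability at least $3/4$.

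By Hoeffding's inequality, each of these majority votes is wrong with probability at most $\exp(-B/8)$. There are at most $2\bar p\,d^{k+1}$ votes, and the union bound completes the proof. □

## References

Andoni A., Panigrahy R., Valiant G., Zhang L. (2014) Learning sparse polynomial functions. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 500–510.

Aronow P.M., Lopatto P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Baraud Y. (2002) Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 577–606.

Beran R., Hall P. (1992) Estimating coefficient distributions in random coefficient regressions. *The Annals of Statistics*, 20, 1970–1984.

Comminges L., Dalalyan A.S. (2013) Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electronic Journal of Statistics*, 7, 146–190.

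Fan J., Zhang C., Zhang J. (2001) Generalized likelihood ratio statistics and Wilks phenomenon. *The Annals of Statistics*, 29, 153–193.

Fan Y., Kong Y., Li D., Lv J. (2016) Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Giordano F., Lahiri S.N., Parrella M.L. GRID for model structure discovering in high dimensional regression. *DiSES Working Paper* 3.231, Università degli Studi di Salerno.

Giordano F., Lahiri S.N., Parrella M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression. *The Annals of Statistics*, 48, 1848–1874.

Ingster Yu.I., Sapatinas T. (2009) Minimax goodness-of-fit testing in multivariate nonparametric regression. *Mathematical Methods of Statistics*, 18, 241–266.

Lafferty J., Wasserman L. (2008) RODEO: sparse, greedy nonparametric regression. *The Annals of Statistics*, 36, 28–63.

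Laurent B. (1996) Efficient estimation of integral functionals of a density. *The Annals of Statistics*, 24, 659–681.

Lundborg A.R., Kim I., Shah R.D., Samworth R.J. (2024) The projected covariance measure for assumption-lean variable significance testing. *The Annals of Statistics*, 52, 2851–2878.

Reznick B. (1989) Forms derived from the arithmetic-geometric inequality. *Mathematische Annalen*, 283, 431–464.

Shen Y., Gao C., Witten D., Han F. (2020) Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48, 3589–3618.

Wang L., Brown L.D., Cai T.T., Levine M. (2008) Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36, 646–664.
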